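# Improving on Stein's isotonized covariance estimator within and beyond the unbiased estimator of risk framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein's isotonized estimator is a standard of comparison for estimators of a $p\times p$ normal covariance matrix under the entropy loss. It is derived from an unbiased estimator of risk. We ask whether any other estimator has an unbiased estimator of risk that nowhere exceeds that of Stein's estimator. For a known mean and any sample size $n\ge p\ge2$, we prove that such an estimator exists if and only if $p\ge3$. For $p\ge4$ we construct a scale equivariant one which, when the population covariance matrix is a multiple of the identity, lowers the risk by at least an absolute constant times $p^{1/3}/n$. For $p=2$ a different argument gives a dominating estimator. We thus obtain, for all $n\ge p\ge2$, explicit estimators whose risk is everywhere strictly smaller than that of Stein's estimator.

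*Keywords:* Covariance estimation; Stein's estimator; Inadmissibility; Unbiased estimator of risk

## 1. Introduction

Most multivariate procedures require an estimate of a covariance matrix. Unless the sample size $n$ is large relative to the dimension $p$, the eigenvalues of the maximum likelihood estimator (MLE) are too dispersed. Stein (1975, 1986) corrected them by approximately minimizing an unbiased estimator of the entropy risk, and then pooling adjacent estimates until they are positive and ordered. The resulting estimator performs very well, especially when the population covariance matrix is near a multiple of the identity (Lin and Perlman, 1985; Naul et al., 2016; Rajaratnam and Vincenzi, 2016b).

The available finite-sample dominance theorems concern simpler estimators. Haff (1980), Dey and Srinivasan (1985) and Perron (1992) improved on the MLE or on minimax estimators with constant coefficients. Sheena and Takemura (1992) improved on estimators that violate the order of the sample eigenvalues, which Stein's estimator never does. The optimality results of Ledoit and Wolf (2018) are asymptotic. Since Stein's estimator is not smooth, complete class theorems (Brown, 1986) lead one to expect that it is inadmissible, but they do not produce a better estimator. To our knowledge, none has been exhibited for any $n$ and $p$.

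Rajaratnam and Vincenzi (2016a) examined one candidate for $p=2$. They moved the point at which pooling begins, which makes Stein's risk formula pointwise smaller. They then observed that this "cut-off" estimator is discontinuous, and that the formula no longer estimates its risk. Their example raises the question of whether *any* estimator has a valid unbiased estimator of risk lying below that of Stein's estimator. For normal samples with known mean and $n\ge p$, we prove the following.

1. For $p\ge3$ the answer is yes. There is a closed-form estimator for which the inequality is strict almost everywhere (Proposition 2). There is also a solution that is scale equivariant and order preserving (Proposition 4).
2. For $p\ge4$, a scale equivariant solution saves at least $c\,p^{1/3}/n$ at every multiple of the identity, where $c>0$ is an absolute constant (Proposition 3). For comparison, the whole risk of the MLE in the model $\Sigma=\sigma^2I$ is of order $1/n$.
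3. For $p=2$ the answer is no, even among estimators that are neither continuous nor orthogonally invariant (Proposition 5). Nevertheless, an explicit estimator has strictly smaller risk everywhere (Proposition 6).

Several of our tools are classical. Superharmonic corrections go back to James and Stein (1961) and Stein (1981), and Dey and Srinivasan (1985) applied a correction in the logarithms of the eigenvalues to estimators with constant coefficients. What allows us to treat Stein's estimator is a sign property of the pooling residuals, together with a sharp bound on the shrinkage in terms of a Laguerre zero. The case $p=2$ parallels the positive-part James–Stein estimator of a mean. That estimator cannot be improved through its unbiased estimator of risk (Bock, 1988; Brown, 1988), a property called quasi-admissibility (see Maruyama and Strawderman, 2016). Shao and Strawderman (1994) dominated it by a perturbation near its kink, and we borrow this idea.

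Section 2 describes Stein's estimator, and Section 3 derives a comparison inequality. Sections 4 and 5 treat $p\ge3$ and $p=2$, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Stein's covariance estimator

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma)$ vectors, with $\Sigma$ positive definite and $n\ge p\ge2$. Write
$$S=\sum_{i=1}^nX_iX_i^t=H\operatorname{diag}(l_1,\dots,l_p)H^t$$
with $H$ orthogonal. Almost surely, $\mathbf l=(l_1,\dots,l_p)$ lies in $D_p=\{l_1>\dots>l_p>0\}$.

An estimator is a measurable function of $S$ with positive definite values. It is *orthogonally invariant* if it has the form $H\operatorname{diag}(\phi_1,\dots,\phi_p)H^t$ with $\phi_j=l_j\psi_j(\mathbf l)$. It is then *scale equivariant* if the $\psi_j$ are homogeneous of degree zero, and *order preserving* if $\phi_1\ge\dots\ge\phi_p$. The loss and the risk are
$$L(\widehat\Sigma,\Sigma)=\operatorname{tr}(\widehat\Sigma\Sigma^{-1})-\ln\det(\widehat\Sigma\Sigma^{-1})-p,\qquad R(\widehat\Sigma,\Sigma)=\mathbb E\,L(\widehat\Sigma,\Sigma).$$
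An *unbiased estimator of risk* of $\widehat\Sigma$ is a function $G(S)$ that is integrable, with mean $R(\widehat\Sigma,\Sigma)$, for every $\Sigma$.

We use the coordinates $t_j=\ln l_j$ and write $\partial_j=\partial/\partial t_j$. The symbols $\nabla$, $\operatorname{div}$ and $\Delta$ refer to these coordinates, and $\bar t$ is the mean of the $t_j$. For sufficiently regular $\psi_j$, Stein's unbiased estimator of risk is
$$F=\sum_{j=1}^p\big(\alpha_j\psi_j+2\partial_j\psi_j-\ln\psi_j\big)-c_{p,n},\qquad \alpha_j=n-p+1+2\sum_{i\ne j}\frac{l_j}{l_j-l_i},\tag{1}$$
where $c_{p,n}=p+\mathbb E\ln\det(\Sigma^{-1}S)$ does not depend on $\Sigma$. Note that
$$\alpha_1+\dots+\alpha_k=k(n-p+k)+2\sum_{i\le k<j}\frac{l_i}{l_i-l_j}\ge k.\tag{2}$$

### 2.1. The isotonizing algorithm

For a block $B$ of consecutive indices, put $l_B=\sum_{j\in B}l_j$ and $\alpha_B=\sum_{j\in B}\alpha_j$. Stein's algorithm starts from singletons and has two stages (Lin and Perlman, 1985).

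- Working from $j=p$ toward $j=1$, it merges any block with $\alpha_B\le0$ with the preceding index. By (2), this ends with all $\alpha_B>0$.
- It then merges adjacent blocks whose ratios $l_B/\alpha_B$ are out of order, until these ratios are nonincreasing.

Stein's estimator $\widehat\Sigma^{\rm St}$ has $\phi_j^{\rm St}=l_B/\alpha_B$ on each final block $B$. Formula (1) is valid for it (Rajaratnam and Vincenzi, 2016a, Section 2.2) and defines $F^{\rm St}$ almost everywhere. Inequalities involving $F^{\rm St}$ are understood in that sense.

Define the pooling residuals
$$b_j=\alpha_j-1/\psi_j^{\rm St},$$
and let $\kappa$ be the largest zero of the Laguerre polynomial $\mathcal L_p^{(n-p)}$.

**Lemma 1.** *The following hold on $D_p$.*

*(i) $b_1+\dots+b_k\ge0$ for all $k$, with equality when $k$ ends a block, and in particular when $k=p$.*

*(ii) $\psi_j^{\rm St}\ge1/\kappa$ for all $j$, and $\psi_1^{\rm St}$ attains this bound. Moreover, $n\le\kappa\le(\sqrt n+\sqrt p)^2$.*

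**Proof.** See Appendix A. □

Part (i) is the usual optimality condition for isotonic regression. By (ii) and (2), $l_j/\kappa\le\phi_j^{\rm St}\le l_1$, so Stein's estimator has finite risk.

### 2.2. The form of the estimator for $p=2$

Let $\xi=(l_1-l_2)/(l_1+l_2)$. Then $\alpha_1=n+1/\xi$ and $\alpha_2=n-1/\xi$, and the two estimates are pooled when $\xi<n^{-1/2}$. Hence
$$1/\psi_1^{\rm St}=n+\min(n\xi,1/\xi),\qquad 1/\psi_2^{\rm St}=n-\min(n\xi,1/\xi).\tag{3}$$
Both quantities lie in $[n-\sqrt n,\,n+\sqrt n]$.

## 3. Unbiased estimator of risk approach

For $h:D_p\to\mathbb R^p$, let $\widehat\Sigma^h$ be the orthogonally invariant estimator with coefficients $\psi_j^{\rm St}+h_j$, and let $F^h$ be given by (1). Put $q(x)=x-\ln(1+x)$, so that
$$0\le q(x)\le\frac{x^2}{2(1-|x|)}\le x^2\qquad(|x|\le1/2).\tag{4}$$

**Proposition 1.** *Let $h$ be bounded and continuously differentiable, with bounded derivatives $\partial_ih_j$ and with $|h_j|\le\psi_j^{\rm St}/2$. Then $F^h$ is an unbiased estimator of risk of $\widehat\Sigma^h$, and*
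$$F^h-F^{\rm St}=2\operatorname{div}h+\sum_jb_jh_j+\sum_jq(h_j/\psi_j^{\rm St}).\tag{5}$$
*If moreover $h_1\le\dots\le h_p$ and $\kappa|h_j|\le1/2$ for all $j$, then*
$$F^h-F^{\rm St}\le2\operatorname{div}h+\frac{\kappa^2|h|^2}{2(1-\kappa\max_j|h_j|)}\le2\operatorname{div}h+\kappa^2|h|^2.\tag{6}$$

**Proof.** Let $w_j=(H^t\Sigma^{-1}H)_{jj}$. With respect to Lebesgue and Haar measure, $(t,H)$ has density
$$f\propto\prod_jl_j^{(n-p+1)/2}e^{-l_jw_j/2}\prod_{i<j}(l_i-l_j).$$
This density vanishes when two eigenvalues coincide, and $2\partial_jf=(\alpha_j-l_jw_j)f$ is integrable. Integration by parts gives $\mathbb E[l_jw_jh_j]=\mathbb E[\alpha_jh_j+2\partial_jh_j]$.

The difference of the two losses is $\sum_j[l_jw_jh_j-\ln(1+h_j/\psi_j^{\rm St})]$. Its mean is therefore that of $F^h-F^{\rm St}$. Identity (5) follows from (1) and the definition of $b_j$.

If $h_1\le\dots\le h_p$, then Lemma 1(i) gives
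$$\sum_jb_jh_j=\sum_{k<p}(b_1+\dots+b_k)(h_k-h_{k+1})\le0.$$
Lemma 1(ii) gives $|h_j|/\psi_j^{\rm St}\le\kappa|h_j|$, and (6) follows from (4). □

By Lemma 1(ii), the condition $\kappa|h_j|\le1/2$ implies $|h_j|\le\psi_j^{\rm St}/2$. The right-hand side of (6) involves neither the singular terms $1/(l_i-l_j)$ nor the blocks chosen by the algorithm.

## 4. Estimators rendering Stein's estimator inadmissible for $p\ge3$

### 4.1. A closed-form estimator

For $p\ge3$ take $y=t$ and $d=p$. For $p\ge4$ one may instead take $y_j=t_j-\bar t$ and $d=p-1$. Put $\tau=2(d-2)/\kappa$, and define $\widehat\Sigma^{(1)}=\widehat\Sigma^h$ by
$$h_j=-\frac{\tau}{\kappa}\,\frac{y_j}{\tau^2+|y|^2}.\tag{7}$$
The $h_j$ increase with $j$. With $r=|y|$, we have $\kappa|h|=\tau r/(\tau^2+r^2)\le1/2$, and
$$2\operatorname{div}h=-\frac{2\tau}{\kappa}\left[\frac d{\tau^2+r^2}-\frac{2r^2}{(\tau^2+r^2)^2}\right]\le-\frac{\tau^2}{\tau^2+r^2}.$$
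Since $\tau^2-\tau r+r^2\ge3r^2/4$,
$$\frac{\kappa^2|h|^2}{2(1-\kappa|h|)}=\frac{\tau^2r^2}{2(\tau^2+r^2)(\tau^2-\tau r+r^2)}\le\frac23\,\frac{\tau^2}{\tau^2+r^2}.$$
Substitution in (6) proves the following result.

**Proposition 2.** *Let $n\ge p\ge3$. The unbiased estimator of risk of $\widehat\Sigma^{(1)}$ satisfies*
$$F^{(1)}\le F^{\rm St}-\frac{\tau^2}{3(\tau^2+|y|^2)}.$$
*Hence $R(\widehat\Sigma^{(1)},\Sigma)<R(\widehat\Sigma^{\rm St},\Sigma)$ for every $\Sigma$. The centered version, available for $p\ge4$, is scale equivariant.*

### 4.2. A risk reduction that grows with the dimension

The next correction is adapted to the spacing of the largest sample eigenvalues. Let $p\ge4$, and let $Z$ be a standard normal vector in $\mathbb R^p$. For $t\in\mathbb R^p$, set
$$M=\tfrac14\,n^{1/2}p^{1/6},\qquad \nu(t)=\exp\{-M(\max_jt_j-\bar t)\},\qquad u(t)=\int_0^\infty\mathbb E\,\nu(t+\sqrt s\,Z)\,ds.$$
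Define $\widehat\Sigma^{(2)}=\widehat\Sigma^h$ by
$$h=\frac2{\kappa^2}\nabla\ln u.\tag{8}$$
We check the hypotheses of Proposition 1.

*Regularity.* The function $\nu$ depends only on the centered vector $y$, which ranges over a hyperplane of dimension $p-1\ge3$. It is Lipschitz, and it decays exponentially in $|y|$ together with its gradient. Thus $u$ is a multiple of the Newtonian potential of $\nu$ on this hyperplane. It is of class $C^2$, and $\Delta u=-2\nu$. It is bounded below by a positive multiple of $(1+|y|)^{3-p}$, and its second derivatives are $O((1+|y|)^{2-p})$.

*Size.* From $|\partial_j\nu|\le M\nu$ we obtain $|\partial_ju|\le Mu$. Since $M\le n/4\le\kappa/4$, it follows that $\kappa|h_j|\le1/2$. Together with the preceding bounds, this also shows that $h$ has bounded derivatives.

*Monotonicity.* The function $\nu$ is symmetric and log-concave, and so is each of its Gaussian convolutions (Prékopa, 1973). Such functions are Schur-concave. Therefore $t_i>t_j$ implies $\partial_iu\le\partial_ju$, so $h_1\le\dots\le h_p$ on $D_p$.

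For the choice (8), the terms in $|\nabla\ln u|^2$ on the right of (6) cancel, and $4\Delta u/(\kappa^2u)$ remains. This proves (9) below.

**Proposition 3.** *Let $n\ge p\ge4$. The estimator $\widehat\Sigma^{(2)}$ is scale equivariant, and its unbiased estimator of risk satisfies*
$$F^{(2)}\le F^{\rm St}-\frac{8\nu}{\kappa^2u}.\tag{9}$$
*Hence $R(\widehat\Sigma^{(2)},\Sigma)<R(\widehat\Sigma^{\rm St},\Sigma)$ for every $\Sigma$. Moreover, there is an absolute constant $c>0$ such that, for all $\sigma^2>0$,*
$$R(\widehat\Sigma^{\rm St},\sigma^2I)-R(\widehat\Sigma^{(2)},\sigma^2I)\ge c\,\frac{p^{1/3}}n.\tag{10}$$

**Proof.** See Appendix B for (10). □

### 4.3. An estimator that preserves scale equivariance and order

The preceding estimators need not preserve order, and they give no scale equivariant solution for $p=3$. A different mechanism provides both properties. It uses the region in which some, but not all, of the estimates are pooled.

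Let $p\ge3$ and $B=\{1,\dots,p-1\}$. Take $l_j=1+(p-1-j)\delta$ for $j\in B$ and $l_p=\delta$. As $\delta\downarrow0$, we have $\alpha_p\to n-p+1$ and $\alpha_k+\dots+\alpha_{p-1}\to-\infty$ for $2\le k\le p-1$, while $l_B/\alpha_B$ has a positive limit. Hence there is a nonempty open cone $O\subset D_p$ on which the final blocks are $B$ and $\{p\}$, with $\phi^{\rm St}_{p-1}>\phi_p^{\rm St}$.

On $O$, add a function $g$ to each of $\phi^{\rm St}_1,\dots,\phi^{\rm St}_{p-1}$, and a function $\tilde g$ to $\phi_p^{\rm St}$. Thus $h_j=g/l_j$ for $j\in B$ and $h_p=\tilde g/l_p$. Put
$$X=\sum_{j\in B}\frac\partial{\partial l_j},\quad Y=\frac\partial{\partial l_p},\quad \beta=\sum_{j\in B}\frac{\alpha_j-2}{l_j}-\frac{\alpha_B}{\bar l},\quad\gamma=-\frac2{l_p},$$
where $\bar l=l_B/(p-1)$. The first two terms on the right of (5) add up to
$$(2X+\beta)g+(2Y+\gamma)\tilde g.\tag{11}$$
Choose $g=(2Y+\gamma)\chi$ and $\tilde g=-(2X+\beta)\chi$ for a smooth function $\chi$. Since $XY=YX$ and $X\gamma=0$, expression (11) equals $-2(Y\beta)\chi$.

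For $j\in B$ we have $Y\alpha_j=2l_j/(l_j-l_p)^2$. Using $\sum_{j\in B}(1-l_j/\bar l)=0$, we find
$$Y\beta=2\sum_{j\in B}\Big(1-\frac{l_j}{\bar l}\Big)\left[\frac1{(l_j-l_p)^2}-\frac1{(\bar l-l_p)^2}\right]>0.$$
Indeed, every term is nonnegative, and the first is positive because $B$ has at least two elements.

Let $\zeta\not\equiv0$ be smooth and homogeneous of degree zero, with support in $\{l_1=1\}$ a compact subset of $O$. Take $\chi=\varepsilon l_1^2\zeta^2$, set $h=0$ outside $O$, and call the resulting estimator $\widehat\Sigma^{(3)}$. Both $h$ and $l_1^2Y\beta$ are homogeneous of degree zero. By compactness, there are $c_1,c_2>0$, independent of $\varepsilon$, such that (11) is at most $-c_1\varepsilon\zeta^2$ and $|h_j|/\psi_j^{\rm St}\le c_2\varepsilon|\zeta|$. For small $\varepsilon>0$, (4) and (5) give
$$F^{(3)}-F^{\rm St}\le(-c_1\varepsilon+pc_2^2\varepsilon^2)\zeta^2\le-\tfrac12c_1\varepsilon\zeta^2.$$
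On $O$ the first $p-1$ estimates remain equal, and for small $\varepsilon$ they remain greater than the last. We have proved the following.

**Proposition 4.** *Let $n\ge p\ge3$. For sufficiently small $\varepsilon>0$, the estimator $\widehat\Sigma^{(3)}$ is scale equivariant and order preserving. It satisfies $F^{(3)}\le F^{\rm St}$, with strict inequality on a nonempty open set. Hence $R(\widehat\Sigma^{(3)},\Sigma)<R(\widehat\Sigma^{\rm St},\Sigma)$ for every $\Sigma$.*

## 5. The two-dimensional case

Both mechanisms of Section 4 disappear for $p=2$. Positive superharmonic functions on the plane are constant, and pooling cannot be partial. In fact, no pointwise improvement of any kind exists.

**Proposition 5.** *Let $p=2$ and $n\ge2$. Suppose that an estimator $\widehat\Sigma$ has an unbiased estimator of risk $G$ with $G\le F^{\rm St}$ almost everywhere. Then $\widehat\Sigma=\widehat\Sigma^{\rm St}$ and $G=F^{\rm St}$ almost everywhere.*

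**Proof.** See Appendix C. □

In particular, the cut-off construction of Rajaratnam and Vincenzi (2016a) cannot be repaired. A function obtained by lowering $F^{\rm St}$ on a set of positive measure is not the unbiased estimator of risk of any estimator.

Dominance requires less than a pointwise inequality. It suffices that a certain sequence of moments be negative. With $\xi$ as in (3), define $\widehat\Sigma^{(4)}$ by
$$\psi_1=\psi_1^{\rm St}+h,\qquad\psi_2=\psi_2^{\rm St}-h,\qquad h=\frac{10^{-6}}n\,\frac{\xi\,g(n\xi^2)}{(1-\xi^2)^{(n-3)/2}},\tag{12}$$
where
$$g(x)=\begin{cases}64,&x\in I_0=[1/1.1,\ 1),\\-4,&x\in I_1=[1,\ 1.1),\\1,&x\in I_2=[1.1,\ 1.21),\\0,&\text{otherwise.}\end{cases}$$

**Proposition 6.** *Let $p=2$ and $n\ge2$. The estimator $\widehat\Sigma^{(4)}$ is scale equivariant, and $R(\widehat\Sigma^{(4)},\Sigma)<R(\widehat\Sigma^{\rm St},\Sigma)$ for every $\Sigma$.*

**Proof.** See Appendix D. □

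Like the cut-off estimator, $\widehat\Sigma^{(4)}$ is discontinuous, so the proof computes the risk directly and does not use (1). Its constants were chosen for ease of verification, and the gain is too small to matter in practice.

## 6. Conclusions

For every $n\ge p\ge2$, Stein's isotonized estimator is dominated by an explicit orthogonally invariant estimator. A pointwise comparison of unbiased estimators of risk can establish dominance exactly when $p\ge3$. For $p\ge4$, the reduction can be made at least of order $p^{1/3}/n$ in the spherical case, where Stein's estimator is usually considered strongest.

If order preservation is required, the estimates $\phi_j$ of $\widehat\Sigma^{(1)}$, $\widehat\Sigma^{(2)}$ or $\widehat\Sigma^{(4)}$ may be sorted in decreasing order. Sorting does not increase the entropy risk (Sheena and Takemura, 1992). The risk inequalities, including (10), therefore persist, although the pointwise inequalities may not.

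We do not claim that these estimators are admissible or that they dominate the MLE. We also have not shown that the order in (10) is the largest possible.

## Appendix A. Properties of the isotonizing algorithm

**Proof of Lemma 1.** (i) Write $\varrho_B=\alpha_B/l_B$. Call a block $B$ *balanced* if $\varrho_I\ge\varrho_B$ for every initial segment $I$ of $B$. Since $\varrho_B$ is a weighted mean of $\varrho_I$ and $\varrho_{B\setminus I}$, this is equivalent to $\varrho_J\le\varrho_B$ for every final segment $J$.

A block produced by the first stage has $\alpha_B>0$, and $\alpha_J\le0$ for all its proper final segments. It is therefore balanced.

In the second stage, a balanced block $B$ is merged with the following balanced block $B'$ when $\varrho_B>\varrho_{B'}$. Then $\varrho_B\ge\varrho_{B\cup B'}\ge\varrho_{B'}$. An initial segment of the union is either contained in $B$ or has its complement contained in $B'$. In both cases its ratio is at least $\varrho_{B\cup B'}$, so the union is balanced.

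For an initial segment $I$ of a final block $B$, we thus have $\sum_{j\in I}b_j=l_I(\varrho_I-\varrho_B)\ge0$, with equality for $I=B$. This proves (i).

(ii) Within a block, $\psi_j^{\rm St}$ is smallest at the first index, say $s$. Rescale so that $\phi_s^{\rm St}=1$. We must show that $l_s\le\kappa$. By (i) and order preservation,
$$\sum_{j=s}^k\alpha_j\ge\sum_{j=s}^kl_j/\phi_j^{\rm St}\ge\sum_{j=s}^kl_j\qquad(k\ge s).$$
The terms of $\alpha_j$ involving $l_1,\dots,l_{s-1}$ are negative, so deleting them preserves this inequality. Put $a=n-p$, $m=p-s+1$ and $x=(l_s,\dots,l_p)$. We obtain
$$A_k(x):=k(a+k)+2\sum_{i\le k<j\le m}\frac{x_i}{x_i-x_j}\ \ge\ x_1+\dots+x_k\qquad(1\le k\le m).\tag{A.1}$$

Let $z_1>\dots>z_m$ be the zeros of $\mathcal L_m^{(a)}$. Laguerre's differential equation gives Stieltjes' relations (Szegő, 1975, Section 6.7):
$$a+1+2\sum_{j\ne i}\frac{z_i}{z_i-z_j}=z_i.$$
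Hence $A_k(z)=z_1+\dots+z_k$ for every $k$.

Suppose that $\sum_{i\le k}(x_i-z_i)$ has a positive maximum, attained at $k$. Then
$$\sum_{i=r}^kx_i\ge\sum_{i=r}^kz_i\quad(r\le k),\qquad\sum_{i=k+1}^rx_i\le\sum_{i=k+1}^rz_i\quad(r>k).\tag{A.2}$$
If $k<m$, this gives in particular $x_k\ge z_k>z_{k+1}\ge x_{k+1}$.

On $[z_k,\infty)\times(0,z_{k+1}]$, the function $v/(v-v')$ is convex and decreasing in $v$, and convex and increasing in $v'$. The first set of inequalities in (A.2) implies $\sum_{i\le k}f(x_i)\le\sum_{i\le k}f(z_i)$ for convex decreasing $f$. The second implies $\sum_{j>k}f(x_j)\le\sum_{j>k}f(z_j)$ for convex increasing $f$. These are the Tomić–Weyl inequalities (Marshall et al., 2011). Applying them in turn gives $A_k(x)\le A_k(z)$, which also holds trivially if $k=m$. Therefore
$$A_k(x)\le\sum_{i\le k}z_i<\sum_{i\le k}x_i,$$
contradicting (A.1). It follows that $l_s=x_1\le z_1$, and $z_1\le\kappa$ by the interlacing of zeros.

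If $\mathbf l$ consists of the zeros of $\mathcal L_p^{(a)}$, then $\alpha_j=l_j$ for all $j$, and so $\psi_1^{\rm St}=1/\kappa$.

Finally, these zeros are the eigenvalues of the Jacobi matrix with diagonal entries $2i+a+1$ for $0\le i<p$, and off-diagonal entries $\sqrt{i(i+a)}$ for $1\le i<p$. Its trace is $np$, and its row sums are at most $n+p+2\sqrt{np}$. This gives the bounds on $\kappa$. □

## Appendix B. The risk reduction at the identity

Here $C$ denotes absolute constants whose values may change. By scale equivariance we may take $\Sigma=I$. Put $\delta_k=M\ln(l_1/l_k)$. We show that, for an absolute constant $C_0$, the event
$$\delta_k\le C_0+k/4\quad\text{for all }1\le k\le p\tag{B.1}$$
implies $u/\nu\le C/M^2$ and has probability at least $1/2$. Since $\kappa\le4n$ and $M^2=np^{1/3}/16$, inequality (10) then follows from (9).

**Step 1: the bound on $u/\nu$.** The substitution $x=M\sqrt s$ gives
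$$\frac{u(t)}{\nu(t)}=\frac2{M^2}\int_0^\infty xJ(x)\,dx,\qquad J(x)=\mathbb E\exp\{x\bar Z-\max_j(xZ_j-\delta_j)\},$$
where the expectation is over $Z$ only.

Fix $k$. Let $\bar Z_k$ be the mean of $Z_1,\dots,Z_k$, and let $W=(Z_j-\bar Z_k)_{j\le k}$. The exponent in $J$ is at most $\delta_k+x(\bar Z-\bar Z_k)-x\max_jW_j$. The variable $\bar Z-\bar Z_k$ is independent of $W$ and has variance $1/k-1/p$.

The density of $W$ on the hyperplane $\sum_jw_j=0$ is at most $(2\pi)^{-(k-1)/2}$. In this hyperplane, $\{\max_jw_j\le r\}$ is a simplex of volume $\sqrt k\,(kr)^{k-1}/(k-1)!$. Hence $\int e^{-x\max_jw_j}dw=\sqrt k\,(k/x)^{k-1}$, and
$$J(x)\le\sqrt k\left(\frac k{x\sqrt{2\pi}}\right)^{k-1}\exp\left\{\delta_k+\frac{x^2}2\Big(\frac1k-\frac1p\Big)\right\}.$$

Use $k=1$ for $x<1$, $k=\lfloor x\rfloor$ for $1\le x<p$, and $k=p$ for $x\ge p$. In the middle range, $x^2/(2k)\le k/2+2$. In the last range, $\int_p^\infty x(p/x)^{p-1}dx=p^2/(p-3)\le4p$. Therefore
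$$\frac u\nu\le\frac C{M^2}\sum_{k=1}^pk^{3/2}\Big(\frac e{2\pi}\Big)^{k/2}e^{\delta_k}.$$
Since $\frac12\ln(2\pi/e)>0.41>1/4$, the sum is bounded by an absolute constant under (B.1).

**Step 2: reduction to the largest eigenvalues.** For fixed $p$, the variables $\delta_p=\max_k\delta_k$ are tight in $n$, by the central limit theorem. Any finite set of values of $p$ is therefore handled by enlarging $C_0$. We may assume that $p$ exceeds a large absolute constant.

The numbers $s_k=\sqrt{l_k}$ are the singular values of an $n\times p$ standard Gaussian matrix. We use three published facts.

- For $0<\epsilon\le\sqrt{p/n}$, we have $\mathbb P\{l_1\ge(\sqrt n+\sqrt p)^2(1+\epsilon)\}\le C\exp(-n^{3/4}p^{1/4}\epsilon^{3/2}/C)$ (Ledoux and Rider, 2010, Theorem 2).
- For $m\le n$ and $x>0$, the least singular value of an $n\times m$ standard Gaussian matrix is below $\sqrt n-\sqrt m-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
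- The least singular value of a $p\times p$ standard Gaussian matrix, multiplied by $\sqrt p$, has a limit law with no atom at zero (Edelman, 1988).

Take $\epsilon=Kn^{-1/2}p^{-1/6}$ with $K$ a large constant, and use the interlacing of singular values of submatrices. With probability at least $3/4$,
$$s_1\le\sqrt n+\sqrt p+Kp^{-1/6},\qquad s_{\lfloor p/2\rfloor}\ge\sqrt n-\tfrac45\sqrt p,\qquad s_p\ge\max(\sqrt n-2\sqrt p,\ 1/p).\tag{B.2}$$

Assume (B.2). If $n\ge9p$, then $s_1/s_p\le1+12\sqrt{p/n}$. If $n<9p$, then $s_1/s_p\le5p^{3/2}$ and $M\le p^{2/3}$. In both cases $\delta_p\le Cp^{2/3}\ln p\le p/8$, which proves (B.1) for $k>p/2$.

For $k\le p/2$ we have $s_k\ge\sqrt n/5$, and so
$$\delta_k\le2M\frac{s_1-s_k}{s_k}\le\tfrac52\,p^{1/6}(s_1-s_k).\tag{B.3}$$
Since $s_1-s_k\le2\sqrt p$, this proves (B.1) for $20p^{2/3}\le k\le p/2$.

**Step 3: the indices $k<20p^{2/3}$.** The $s_k$ are jointly distributed as the singular values of a bidiagonal matrix $B$ with independent entries $B_{ii}\sim\chi_{n-i+1}$ and $B_{i+1,i}\sim\chi_{p-i}$ (Dumitriu and Edelman, 2002). As in Ledoux and Rider (2010), we obtain lower bounds from test vectors.

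Let $m=\lfloor p^{1/3}/100\rfloor$. Let $v^{(k)}$ have entries $\sqrt{2/m}\,\sin(\pi r/m)$ at the positions $(k-1)m+r$, for $1\le r<m$, and zeros elsewhere. These vectors are well defined because $km\le p/5$. They are orthonormal, they satisfy $\sum_iv_i^{(k)}v_{i+1}^{(k)}=\cos(\pi/m)$, and $(v^{(j)})^tBv^{(k)}=0$ for $j\ne k$.

Put $Q_k=(v^{(k)})^tBv^{(k)}$. Every unit vector $v$ in the span of $v^{(1)},\dots,v^{(k)}$ has $|Bv|\ge v^tBv\ge\min_{j\le k}Q_j$. By the minimax principle, $s_k\ge\min_{j\le k}Q_j$.

Since $\operatorname{Var}\chi_r\le1$ and $\mathbb E\chi_r\ge\sqrt{r-1}$, we have $\operatorname{Var}Q_k\le4/m$ and
$$\mathbb EQ_k\ge\sqrt{n-km}+\sqrt{p-km}\,\cos\frac\pi m\ge\sqrt n+\sqrt p-\frac{2km}{\sqrt p}-\frac{5\sqrt p}{m^2}.$$
Thus $p^{1/6}(\sqrt n+\sqrt p-\mathbb EQ_k)\le C+k/50$ and $\operatorname{Var}(p^{1/6}Q_k)\le C$. For a large absolute constant $K'$, Chebyshev's inequality gives
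$$\mathbb P\{p^{1/6}(\mathbb EQ_k-Q_k)>K'+k/50\text{ for some }k\}\le\sum_{k\ge1}\frac C{(K'+k/50)^2}\le\frac14.$$
So, with probability at least $3/4$, we have $p^{1/6}(\sqrt n+\sqrt p-s_k)\le C+k/25$ for all $k<20p^{2/3}$. Together with (B.2) and (B.3), this gives $\delta_k\le C+k/10$ for these indices. Hence (B.1) holds with probability at least $1/2$. □

## Appendix C. Impossibility of a pointwise improvement for $p=2$

**Proof of Proposition 5.** The argument adapts the method of Blyth (1951) and Brown (1971), with test functions in place of marginal densities. Write $T=\widehat\Sigma$, $T_0=\widehat\Sigma^{\rm St}$ and $V=F^{\rm St}-G\ge0$. Let $w(S)=(\det S)^{(n-3)/2}$. Integrals in $S$ are over the positive definite cone, and $\nabla_S$ is the gradient for the trace inner product. Constants may depend on $n$.

**Step 1: a weak form of unbiasedness.** Both risks are finite, and $x-\ln x\ge(x+|\ln x|)/4$ for $x>0$. Hence $T$, $T_0$, $\ln\det T$, $\ln\det T_0$ and $V$ are integrable against $we^{-\epsilon\operatorname{tr}S}$ for every $\epsilon>0$. Define
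$$\Lambda(\chi)=\int\Big\{-2\operatorname{tr}[(T-T_0)\nabla_S\chi]+\big[V-\ln\det(TT_0^{-1})\big]\chi\Big\}\,w\,dS.$$
The identity $R(T,\Sigma)-R(T_0,\Sigma)=-\mathbb EV$ says that $\Lambda(e^{-\operatorname{tr}(\Sigma^{-1}S)/2})=0$ for every $\Sigma$.

Thus $\Lambda$ is a distribution on the space of symmetric matrices whose Laplace transform vanishes on an open set. By uniqueness of Laplace transforms, $\Lambda=0$. By mollification and truncation, $\Lambda(\chi)=0$ whenever $\chi$ is $C^1$ near the closed cone and $|\chi|+|\nabla_S\chi|=O(e^{-\epsilon\operatorname{tr}S})$ on it, for some $\epsilon>0$.

If such a $\chi$ is positive and $-2\nabla_S\ln\chi=U^{-1}$ is positive definite, this identity becomes
$$\int[L(T,U)+V]\,\chi w\,dS=\int L(T_0,U)\,\chi w\,dS.\tag{C.1}$$

**Step 2: the test functions.** Set
$$m(S)=\begin{cases}(l_1l_2)^{-(n-1)/2}(l_1-l_2)^{-1},&\xi\ge n^{-1/2},\\ C_n(l_1+l_2)^{-n},&\xi\le n^{-1/2}.\end{cases}$$
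Both expressions are homogeneous of degree $-n$, so $C_n$ can be chosen to make $m$ continuous. By (3), $-2\nabla_S\ln m=T_0^{-1}$ in both regions. Since $T_0$ is continuous, $m$ is $C^1$. The image of the measure $mw\,dS$ under $S\mapsto t$ has density proportional to $m\,(l_1l_2)^{(n-1)/2}(l_1-l_2)$, which is bounded.

For $0<\delta\le1/16$, let
$$\eta=\exp\{-(1+|t|^2)^\delta\},\qquad\chi=m\eta.$$
The function $\eta$ is smooth in $S$, since $|t|^2=\operatorname{tr}[(\ln S)^2]$, and $|\partial_j\ln\eta|\le2\delta$. The corresponding $U$ is orthogonally invariant, with reciprocal coefficients $1/\psi_j^{\rm St}-2\partial_j\ln\eta\in[1/4,2n]$. As $\psi_j^{\rm St}\le2$, (4) gives
$$L(T_0,U)=\sum_jq(-2\psi_j^{\rm St}\partial_j\ln\eta)\le16|\nabla\ln\eta|^2.\tag{C.2}$$

For $0<\epsilon\le1$, put $\chi_\epsilon(S)=\chi(S+\epsilon I)e^{-\epsilon\operatorname{tr}S}$. Its associated matrix is given by $U_\epsilon^{-1}=U(S+\epsilon I)^{-1}+2\epsilon I$. The function $\chi$ decreases in the positive definite order, and $U(S+\epsilon I)^{-1}\le(2n/\epsilon)I$. So (C.1) applies to $\chi_\epsilon$, and $\chi_\epsilon\le\chi e^{-\epsilon\operatorname{tr}S}$.

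The $j$th eigenvalue of $T_0U_\epsilon^{-1}$ lies between $C^{-1}\min(1,l_j)$ and $C(1+\epsilon l_j)$. Consequently $L(T_0,U_\epsilon)\chi_\epsilon\le C(1+|t|)\,m\eta$, uniformly in $\epsilon$, and this bound is integrable against $w\,dS$.

**Step 3: passage to the limit.** Let $\epsilon\to0$ in (C.1), using Fatou's lemma on the left and dominated convergence on the right. By (C.2),
$$\int[L(T,U)+V]\,\eta\,mw\,dS\le C\int_{\mathbb R^2}|\nabla\ln\eta|^2\eta\,dt\le4\pi C\delta^2\int_1^\infty v^{2\delta-1}e^{-v^\delta}dv\le4\pi C\delta,$$
where $v=1+|t|^2$ and $C$ does not depend on $\delta$. As $\delta\to0$, we have $U\to T_0$ and $\eta\to1/e$ pointwise. A second application of Fatou's lemma gives $L(T,T_0)+V=0$ almost everywhere. Both terms are nonnegative, so $T=T_0$ and $V=0$ almost everywhere. □

## Appendix D. Dominance for $p=2$

**Proof of Proposition 6.** Put $v=\xi^2$ and $\varepsilon=10^{-6}/n$. On the support of $h$ we have $v\le1.21/n$, and hence $(1-v)^{-(n-3)/2}\le e^{0.605}<2$. By (3) and (12), $|h|/\psi_j^{\rm St}<1/2$. The estimator is therefore positive definite, and
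$$Q:=q(h/\psi_1^{\rm St})+q(-h/\psi_2^{\rm St})\le(2n^2+2n)h^2\le3n^2h^2.\tag{D.1}$$

By invariance we may take $\Sigma^{-1}=\operatorname{diag}(1-\rho,1+\rho)$ with $0\le\rho<1$. Let $H$ be the rotation through $\theta/2$, and let $\lambda=l_1+l_2$. The density of $(\lambda,v,\theta)$ on $(0,\infty)\times(0,1)\times(0,2\pi)$ is proportional to
$$\lambda^{n-1}(1-v)^{(n-3)/2}\exp\{-\lambda(1-\rho\xi\cos\theta)/2\}.$$
The difference of the two losses is
$$h\big[\lambda(\xi-\rho\cos\theta)-2\min(n\xi,1/\xi)\big]+Q.$$

Integrate $\lambda^{n-1}e^{-\lambda(1-\rho\xi\cos\theta)/2}$ over $\lambda$ and $\theta$. Up to a constant factor, the result is
$$A(\xi)=\frac1{2\pi}\int_0^{2\pi}(1-\rho\xi\cos\theta)^{-n}d\theta=\sum_{k\ge0}a_kv^k,\qquad a_0=1,\quad a_k\ge0.$$
With the extra factor $\lambda(\xi-\rho\cos\theta)$, the same integration gives $2n\xi A-2(1-v)A'(\xi)$. The risk difference is thus a positive multiple of $\sum_ka_k\Delta_k$, where
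$$\Delta_k=\int_0^1\Big\{\frac{2h}\xi\big[(nv-1)_+-2k(1-v)\big]+Q\Big\}v^k(1-v)^{(n-3)/2}dv.$$
It suffices to show that every $\Delta_k$ is negative.

Substitute $x=nv$. By (D.1), $Q(1-v)^{(n-3)/2}\le8n\varepsilon^2g(x)^2$, so
$$n^{k+1}\Delta_k\le-2\varepsilon\Gamma_k+8n\varepsilon^2\int g^2x^kdx,\qquad\Gamma_k=\int g(x)\big[2k(1-x/n)-(x-1)_+\big]x^kdx.$$
Let $\mu_i=\int_{I_i}x^kdx$. Since $I_{i+1}=1.1\,I_i$, we have $\mu_0\le\mu_1\le\mu_2$ and $\mu_1^2=\mu_0\mu_2$. In particular, $\int g^2x^kdx\le4113\,\mu_2$.

For $k=0$ we have $\mu_2=0.11$ and
$$\Gamma_0=4(0.005)-0.01705=0.00295>\mu_2/40.$$
For $k\ge1$, the bracket in $\Gamma_k$ is at least $k$ on $I_0$, at most $2k$ on $I_1$, and at least $0.79k-0.21\ge k/2$ on $I_2$. Since $8\mu_1\le64\mu_0+\mu_2/4$,
$$\Gamma_k\ge k(64\mu_0-8\mu_1+\mu_2/2)\ge\mu_2/4.$$
For every $k\ge0$ it follows that
$$n^{k+1}\Delta_k\le\varepsilon\mu_2\big(-0.05+8\cdot4113\cdot10^{-6}\big)<0.\qquad\square$$
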